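\documentclass[11pt,a4paper]{article}
\usepackage[margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{lmodern,mathtools,amsthm,amssymb}
\usepackage[colorlinks]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\re}{Re}
\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\hH}{\widehat{H}}

\title{Exact asymptotic conversion of multipartite pure states\\ into bipartite pure states}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine the optimal rate at which copies of a finite-dimensional pure state, shared by any number of parties, can be converted by LOCC into copies of an entangled pure state of two of them, exactly and with probability one. Without helpers the answer is Jensen's formula for asymptotic majorization, a minimum of ratios of R\'enyi entropies. With helpers the entropy of the source is replaced by a single-letter quantity. For orders $\alpha\ge1$ this quantity is a minimum over cuts. For $\alpha<1$ it is a minimum over nested families of cuts, and the rate can be strictly smaller than every single cut would allow. The main result is Theorem \ref{main}, which also gives the rates when the success probability tends to one or decays with a prescribed exponent.
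\end{abstract}

\section{Introduction}

Let $\psi$ be a pure state of finite-dimensional systems $A,B,C_1,\dots,C_k$, and let $\varphi$ be an entangled pure state shared by $A$ and $B$. We call $C_1,\dots,C_k$ the helpers. Write $R(\psi,\varphi)$ for the largest asymptotic number of copies of $\varphi$ per copy of $\psi$ that can be produced by local operations and classical communication (LOCC), with no error and no chance of failure. For $k=0$, Nielsen's theorem \cite{Nielsen} turns this into a question about majorization of tensor powers. Jensen \cite{Jensen}, confirming a conjecture of Fritz \cite{Fritz}, showed that the rate is then the least ratio of the R\'enyi entanglement entropies of the two states. In Theorem \ref{main} we prove, for every $k$, that
\begin{equation}\label{intro}
R(\psi,\varphi)=\min_{\alpha\in[0,\infty]}\frac{\hH_\alpha(\psi)}{H_\alpha(\varphi)}.
\end{equation}
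For $\alpha\ge1$, $\hH_\alpha(\psi)$ is the least R\'enyi entropy of a cut separating $A$ from $B$. For $0<\alpha<1$ it is a minimum over at most $k+1$ operators acting on a single copy of $\psi$, and $\hH_0$ is the limit (Definitions \ref{defF} and \ref{defH}). If $\psi$ is a network of bipartite states, the minimization is the Dirichlet problem of a nonlinear resistor network (Proposition \ref{network}). Already for two links in series, the bound obtained by applying Jensen's formula to each cut need not be attained (Remark \ref{chain}).

When a vanishing error is allowed, the rate is governed by the least von Neumann entropy of a cut. This is due to Smolin, Verstraete and Winter \cite{SVW} and, for any number of helpers, to Horodecki, Oppenheim and Winter \cite{HOW}. The closest work on exact transformations is that of Vrana \cite{Vrana25}, who found the deterministic rate and the error exponents for one helper and a maximally entangled target. Theorem \ref{main} removes both restrictions for the deterministic rate and for the strong converse exponent. We do not treat the direct error exponent. If any nonzero success probability is accepted, the question becomes one about ranks in spaces of matrices; see \cite{LQWD} for one helper and \cite{ALP} for an abstract spectral characterization with several.

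The main tool is Proposition \ref{key}, which computes the R\'enyi entropies of order less than one that remain after the helpers measure at random. We embed $\psi$ in a holomorphic family of states, as in Stein interpolation \cite{Stein}, and let the order vary with the parameter. The gap between our upper bound and the true exponent is a non-negative superharmonic function on a half-plane. At one boundary point the order is one, and there the gap vanishes to first order. The argument of Hopf's boundary lemma then shows that there is no gap.

Several ingredients have precedents. Weighted families of non-crossing cuts appear in the quantum functionals of Christandl, Vrana and Zuiddam \cite{CVZ} and in their R\'enyi versions \cite{Vrana23}. Our factorizations are modelled on Pisier's vector-valued Schatten norms \cite{Pisier}. The randomly measured states are random tensor network states \cite{HNQ,CLPWW}, and Dong, Kudler-Flam and Rath \cite{DKR} have argued that the usual holographic formula for R\'enyi entropies must be changed below order one. A different extrapolation to small Schatten exponents was used by Pisier and Ricard \cite{PR}.

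\section{Factorizations along nested cuts}

Let $V=\{A,B,C_1,\dots,C_k\}$. Each party $v$ has a finite-dimensional complex Hilbert space $\cH_v$, and $\cH_S=\bigotimes_{v\in S}\cH_v$. A \emph{cut} is a set $S\subset V$ with $A\in S$ and $B\notin S$. Vectors need not be normalized; a \emph{state} is a unit vector. For $0\ne\psi\in\cH_V$ we let $\psi_S$ be the marginal of $|\psi\rangle\langle\psi|/\|\psi\|^2$ on $\cH_S$, and
\begin{equation}
H_\alpha(S)_\psi=\frac1{1-\alpha}\log\tr\psi_S^\alpha ,
\end{equation}
with the values at $\alpha=0,1,\infty$ defined as limits and $H=H_1$. Logarithms are natural. This entropy is continuous and non-increasing in $\alpha\in[0,\infty]$.

For $0<p\le\infty$, $\|X\|_p$ is the $\ell_p$ (quasi-)norm of the singular values of $X$. We use H\"older's inequality for all positive exponents, and the subadditivity of $\|\cdot\|_p^{\min(1,p)}$ \cite{McCarthy}. We write $\|\psi\|_{S,p}$ for the $p$-norm of $\psi$ viewed as a matrix across the cut $S$. Then
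\begin{equation}\label{normentropy}
\log\|\psi\|_{S,2/(1+t)}^2=\log\|\psi\|^2+tH_{1/(1+t)}(S)_\psi\qquad(t>0).
\end{equation}
For a vector $\xi$ shared by $A$ and $B$ alone we simply write $\|\xi\|_p$ and $H_\alpha(\xi)$.

\begin{definition}\label{defF}
A factorization of $\psi\in\cH_V$ of weight $t>0$ consists of cuts $S_1\subseteq\dots\subseteq S_m$, weights $t_j>0$ with sum $t$, operators $X_j$ on $\cH_{S_j}$ and a vector $\chi\in\cH_V$ such that
\begin{equation}
\psi=X_1X_2\cdots X_m\chi .
\end{equation}
Here $X_j$ acts as the identity outside $S_j$. The cost of the factorization is
\begin{equation}
\|\chi\|^2\prod_{j=1}^m\|X_j\|_{2/t_j}^2,
\end{equation}
where the norm of $X_j$ is computed on $\cH_{S_j}$. We let $F_t(\psi)$ be the infimum of the cost over all factorizations of weight $t$.
\end{definition}

By H\"older's inequality two factors on the same cut may be merged, so $m\le k+1$ suffices.

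\begin{definition}\label{defH}
The assisted R\'enyi entropy of a state $\psi$ is
\begin{equation}
\hH_\alpha(\psi)=
\begin{cases}
\dfrac{\alpha}{1-\alpha}\log F_{(1-\alpha)/\alpha}(\psi)&\text{if }0<\alpha<1,\\[2ex]
\min_S H_\alpha(S)_\psi&\text{if }1\le\alpha\le\infty,
\end{cases}
\end{equation}
and $\hH_0(\psi)=\sup_{0<\alpha<1}\hH_\alpha(\psi)$. Here and below $S$ ranges over all cuts.
\end{definition}

\begin{definition}
A factorization of $\psi\ne0$ is balanced if it has the form
\begin{equation}\label{balanced}
\psi=\sigma_1^{t_1/2}\cdots\sigma_m^{t_m/2}\chi,
\end{equation}
where $\sigma_j=\chi_{S_j}$ and $H(S_j)_\chi=\min_SH(S)_\chi$ for every $j$. Its cost is $\|\chi\|^2$.
\end{definition}

\begin{lemma}\label{existence}
For every $\psi\ne0$ and $t>0$ there is a balanced factorization of weight $t$ and cost $F_t(\psi)$.
\end{lemma}
\begin{proof}
We first show that the infimum is attained. Temporarily allow $t_j=0$, with the operator norm. Every factorization may then be written on one of finitely many maximal chains of cuts, and rescaled so that $\|X_j\|_{2/t_j}\le1$ and its cost is $\|\chi\|^2$. The map $(s,X)\mapsto\|X\|_{2/s}$ is continuous for $s\ge0$. By compactness, $\|\chi\|^2$ therefore has a minimum subject to these norm constraints. A factor of weight zero is a contraction, and can be absorbed into the factor or vector to its right without raising the cost. So there is a minimizer with positive weights. Taking polar decompositions from left to right, absorbing each unitary to the right and rescaling, we bring it to the form (\ref{balanced}) with some density operators $\sigma_j$.

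For a density operator $\sigma$, a Hermitian $Y$, $s>0$ and $a\in\R$ we have
\begin{equation}\label{derivative}
\frac{d}{d\epsilon}\Big|_{\epsilon=0}\log\big\|\sigma^{s/2}e^{\epsilon Y}\big\|^2_{2/(s+a\epsilon)}=2\tr\sigma Y+aH(\sigma).
\end{equation}
Indeed, the function being differentiated is $(s+a\epsilon)\log\tr(\sigma^{s/2}e^{2\epsilon Y}\sigma^{s/2})^{1/(s+a\epsilon)}$, and the operator under the trace is positive definite on the support of $\sigma$. By taking adjoints, (\ref{derivative}) also holds with $e^{\epsilon Y}$ on the left. Put $\sigma_{m+1}=\chi_V$, so that $\log\|e^{\epsilon Y}\chi\|^2$ has derivative $2\tr\sigma_{m+1}Y$ at $0$. We regard $\chi$ as factor number $m+1$.

Let $Y$ be Hermitian on $\cH_{S_j}$. Multiply factor $j$ by $e^{\epsilon Y}$ on the right and factor $j+1$ by $e^{-\epsilon Y}$ on the left. The product is unchanged, so minimality gives $\tr\sigma_jY=\tr\sigma_{j+1}Y$. Hence $\sigma_j$ is the marginal of $\sigma_{j+1}$, and $\sigma_j=\chi_{S_j}$ for all $j$.

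Next let $S$ be a cut which is comparable under inclusion with every $S_j$, and fix $j$. Put $\rho=\chi_S$, and let $Y$ equal $-\frac12\log\rho$ on the support of $\rho$ and zero on its kernel. For small $\epsilon>0$, insert $S$ into the chain with weight $\epsilon$ and factor $\rho^{\epsilon/2}$, multiply the next factor by $e^{\epsilon Y}$ on the left, and lower the weight $t_j$ by $\epsilon$ without otherwise changing the operators. The product is still $\psi$, because $\rho^{\epsilon/2}e^{\epsilon Y}$ is the support projection of $\rho$, and this fixes the next factor. Since $\|\rho^{\epsilon/2}\|_{2/\epsilon}=1$, (\ref{derivative}) shows that the logarithm of the cost changes by
\begin{equation}
\epsilon\big(H(S)_\chi-H(S_j)_\chi\big)+o(\epsilon).
\end{equation}
Thus all $H(S_j)_\chi$ have a common value $h$, and $H(S)_\chi\ge h$ for every cut $S$ comparable with the whole chain.

Finally put $S_{m+1}=V\setminus\{B\}$. We show by induction on $j$ that $H(S)_\chi\ge h$ for every cut $S\subseteq S_j$. For $j=1$ such a cut is comparable with the chain. If $S\subseteq S_{j+1}$, then $S\cup S_j$ is comparable with the chain and $S\cap S_j$ is a cut contained in $S_j$. Strong subadditivity \cite{LR} gives
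\begin{equation}
H(S)_\chi\ge H(S\cup S_j)_\chi+H(S\cap S_j)_\chi-H(S_j)_\chi\ge h.
\end{equation}
The case $j=m+1$ covers all cuts.
\end{proof}

We now turn to the behaviour of $F_t$ under LOCC. For a vector $\xi$, a cut $S$ and $s>0$,
\begin{equation}\label{flip}
\|\xi\|_{S,2/(1+s)}=\min\big\{\|\xi'\|\ \big|\ \xi=X\xi',\ \|X\|_{2/s}\le1\big\},
\end{equation}
whether $X$ is required to act on $\cH_S$ or on $\cH_{V\setminus S}$. H\"older's inequality shows that the left side is at most the right side. For $\xi\ne0$, equality is attained when $X$ is the normalized power $s/(2+2s)$ of the marginal of $\xi$ on the chosen side.

\begin{lemma}\label{monotone}
Let $\psi\in\cH_V$ and $t>0$.
\begin{enumerate}
\item[(i)] $F_t(\psi^{\otimes n})\le F_t(\psi)^n$.
\item[(ii)] $F_t(\psi)\le\|\psi\|^2_{S,2/(1+t)}$ for every cut $S$, with equality if all helper spaces are one-dimensional.
\item[(iii)] For each party $v$ there is a vector $\zeta\in\cH_V$ with $\|\zeta\|^2\le F_t(\psi)$ such that $F_t(K\psi)\le\|K\zeta\|^2$ for every linear map $K:\cH_v\to\cH_v'$. In particular, for such maps,
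\begin{equation}\label{average}
\sum_xK_x^*K_x\le I\implies\sum_xF_t(K_x\psi)\le F_t(\psi).
\end{equation}
\end{enumerate}
\end{lemma}
\begin{proof}
For (i), take the tensor power of a factorization. The inequality in (ii) follows from (\ref{flip}). If the helper spaces are one-dimensional, all $X_j$ act on $\cH_A$ and H\"older's inequality gives the reverse inequality.

For (iii), write $\psi=X_1\cdots X_m\chi$ with $\|X_j\|_{2/t_j}\le1$ and $\|\chi\|^2=F_t(\psi)$. Let $S_1,\dots,S_l$ be the cuts of the chain that do not contain $v$. If $l<m$, then by (\ref{flip}) we have $X_m\chi=Y_m\chi'$, where $Y_m$ acts on $V\setminus S_m$, $\|Y_m\|_{2/t_m}\le1$ and $\|\chi'\|\le\|\chi\|$. The operator $Y_m$ commutes with $X_1,\dots,X_{m-1}$. Repeating this step we reach
\begin{equation}
\psi=Y_m\cdots Y_{l+1}X_1\cdots X_l\,\zeta,\qquad\|\zeta\|\le\|\chi\|,
\end{equation}
where $Y_j$ acts on $V\setminus S_j$ and $\|Y_j\|_{2/t_j}\le1$. None of these operators acts on $v$, so
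\begin{equation}
K\psi=Y_m\cdots Y_{l+1}X_1\cdots X_l\,K\zeta .
\end{equation}
Now reverse the procedure. Commute $Y_{l+1}$ past $X_1,\dots,X_l$ and use (\ref{flip}) to exchange it for an operator on $S_{l+1}$, then do the same with $Y_{l+2}$, and so on. The result is a factorization of $K\psi$ of weight $t$ and cost at most $\|K\zeta\|^2$.
\end{proof}

\section{Growth exponents of random contractions}

Let $g=(g_1,\dots,g_k)$ consist of independent standard complex Gaussian vectors $g_i\in\cH_{C_i}$, so that $\E|g_i\rangle\langle g_i|=I$. Put
\begin{equation}
\psi(g)=\big(\langle g_1|\otimes\dots\otimes\langle g_k|\big)\psi\in\cH_A\otimes\cH_B .
\end{equation}
Then $\E\|\psi(g)\|^2=\|\psi\|^2$, and $\psi(g)\ne0$ almost surely if $\psi\ne0$. In $\psi^{\otimes n}(g)$ it is understood that $g_i$ is a standard Gaussian vector in $\cH_{C_i}^{\otimes n}$.

\begin{definition}
For $\psi\ne0$ and $t>0$ let
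\begin{equation}
u_n(\psi,t)=\frac1n\log\E\big\|\psi^{\otimes n}(g)\big\|^2_{2/(1+t)} .
\end{equation}
\end{definition}

Applying Lemma \ref{monotone}(iii) with $K=\langle g_i|$, one helper at a time, and then (ii), we get $\E\|\psi(g)\|^2_{2/(1+t)}\le F_t(\psi)$. Together with (i) this gives
\begin{equation}\label{upper}
u_n(\psi,t)\le\log F_t(\psi).
\end{equation}
We will show that this bound is asymptotically tight. Four lemmas are needed. For the standard facts on subharmonic functions we refer to \cite{Ransford}; the constant $-\infty$ counts as subharmonic.

\begin{lemma}\label{subharmonic}
On a domain in $\C$, let $M(z)$ be a holomorphic matrix-valued function and $b(z)$ a positive harmonic function. Then $\log\|M(z)\|_{1/b(z)}$ is subharmonic.
\end{lemma}
\begin{proof}
Let $s_1\ge\dots\ge s_d$ be the singular values of $M$. The Gibbs variational principle gives
\begin{equation}
\log\|M\|_{1/b}=\max_q\Big[\sum_iq_i\log s_i+bH(q)\Big],
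\end{equation}
where $q$ may be restricted to non-increasing probability vectors. With $q_{d+1}=0$, the sum equals $\sum_l(q_l-q_{l+1})\log\|\bigwedge^lM\|_\infty$, where terms with coefficient zero are omitted. The logarithm of the operator norm of a holomorphic function is subharmonic, so each function under the maximum is subharmonic. The maximum is continuous with values in $[-\infty,\infty)$, and is therefore subharmonic as well.
\end{proof}

The next proof uses the observation of Graczyk, Kemp and Loeb \cite{GKL} that hypercontractivity extends to small exponents for logarithmically subharmonic functions.

\begin{lemma}\label{smallball}
For every $\eta>0$ there is a $\delta>0$, depending only on $\eta$ and $k$, such that for all $\psi$ and $0<p<\infty$
\begin{equation}
\PP\big(\|\psi(g)\|_p^2\ge\delta\,\E\|\psi(g)\|_p^2\big)\ge1-\eta .
\end{equation}
\end{lemma}
\begin{proof}
We may assume that $f(g)=\|\psi(g)\|_p$ satisfies $\E f^2=1$. Let $0<a<1$. Since $\psi(g)$ is a polynomial in $\bar g$, Lemma \ref{subharmonic} shows that $\log f$ is plurisubharmonic. Hence $f^a$ is subharmonic on the underlying real space. With $g'$ an independent copy of $g$ and $\lambda=\sqrt{a/2}$, it follows that
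\begin{equation}
\E_{g'}f^a\big(\lambda g+\sqrt{1-\lambda^2}\,g'\big)\ge f^a(\lambda g)=\lambda^{ka}f^a(g).
\end{equation}
Nelson's theorem \cite{Nelson} says that the averaging operator on the left is a contraction from $L^2$ to $L^r$ when $r\ge2$ and $\lambda^2\le1/(r-1)$. Taking $r=2/a$ gives $\E f^{2a}\ge(a/2)^{ka}$. On the other hand, H\"older's inequality gives $\E f^{2a}\le\delta^a+\PP(f^2\ge\delta)^{1-a}$. So
\begin{equation}
\PP(f^2\ge\delta)^{1-a}\ge(a/2)^{ka}-\delta^a .
\end{equation}
Choose first $a$ and then $\delta$ small.
\end{proof}

\begin{lemma}\label{highorder}
For $1<\beta<\infty$ and $\eta>0$ there is a constant $C$, depending only on $\beta$, $\eta$ and $k$, such that for every $\psi\ne0$
\begin{equation}
\PP\Big(H_\beta(\psi(g))\ge\min_SH_\beta(S)_\psi-C\Big)\ge1-\eta .
\end{equation}
\end{lemma}
\begin{proof}
Let $\|\psi\|=1$ and $p=2\beta$. The non-commutative Khintchine inequality \cite{LP}, in its Gaussian form, states that for $2\le p<\infty$, matrices $M_c$ of any size and independent standard complex Gaussians $\gamma_c$,
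\begin{equation}
\E\Big\|\sum_c\gamma_cM_c\Big\|_p^p\le C_p\bigg(\Big\|\Big(\sum_cM_cM_c^*\Big)^{1/2}\Big\|_p^p+\Big\|\Big(\sum_cM_c^*M_c\Big)^{1/2}\Big\|_p^p\bigg).
\end{equation}
If $c$ indexes a basis of one helper, the two norms on the right are the $p$-norms of the matrices obtained by placing that helper on one side of the bipartition or the other. Applying the inequality to each helper in turn yields
\begin{equation}
\E\|\psi(g)\|_p^p\le C_p^k\sum_S\|\psi\|_{S,p}^p\le(2C_p)^ke^{(1-\beta)\min_SH_\beta(S)_\psi}.
\end{equation}
We have $e^{(1-\beta)H_\beta(\psi(g))}=\|\psi(g)\|_p^p/\|\psi(g)\|_2^p$. Bound the numerator by Markov's inequality and the denominator by Lemma \ref{smallball}, each with failure probability $\eta/2$.
\end{proof}

Apply Lemmas \ref{smallball} and \ref{highorder} to $\psi^{\otimes n}$. With probability at least $1/2$ we have both $\|\psi^{\otimes n}(g)\|^2\ge\delta\|\psi\|^{2n}$ and $H_\beta(\psi^{\otimes n}(g))\ge n\min_SH_\beta(S)_\psi-C$. Using (\ref{normentropy}) and $H_{1/(1+t)}\ge H_\beta$, and letting first $n\to\infty$ and then $\beta\downarrow1$, we obtain
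\begin{equation}\label{lower}
\liminf_{n\to\infty}u_n(\psi,t)\ge\log\|\psi\|^2+t\min_SH(S)_\psi .
\end{equation}

\begin{lemma}\label{continuity}
Let $D=\dim\cH_V$, $t,t'>0$ and $q=\min\{1,2/(1+t)\}$. For all nonzero $\psi,\psi'\in\cH_V$ and all $n$,
\begin{equation}
u_n(\psi',t')\le u_n(\psi,t)+|t'-t|\log D+\frac2q\log\bigg(1+D^2\,\frac{\|\psi'-\psi\|^q}{\|\psi\|^q}\bigg).
\end{equation}
\end{lemma}
\begin{proof}
A matrix $M$ of rank at most $D^n$ satisfies $\|M\|^2_{2/(1+t')}\le D^{n|t'-t|}\|M\|^2_{2/(1+t)}$. We may therefore assume that $t'=t$. Put $p=2/(1+t)$ and $N(\xi)=(\E\|\xi(g)\|_p^2)^{1/2}$. By Minkowski's inequality in $L^{2/q}$, the function $N^q$ is subadditive.

An orthogonal projection $\Pi$ acting on one party does not increase $N$. This is clear for $A$ and $B$. For a helper, put $M_0=(\Pi\xi)(g)$ and $M_1=((I-\Pi)\xi)(g)$. Then $M_0+zM_1$ has the distribution of $\xi(g)$ whenever $|z|=1$, and $\|M_0+zM_1\|_p^2$ is subharmonic in $z$. Averaging over the unit circle proves the claim.

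Let $e$ run through an orthonormal basis of $\cH_V$ consisting of product vectors, and let $\xi$ be any further vector shared by the parties. Then $N(\xi\otimes e)=N(\xi)$. Some $e$ has $|\langle e|\psi\rangle|\ge\|\psi\|/\sqrt D$, and projecting locally onto it gives $N(\xi)\le\sqrt D\,N(\xi\otimes\psi)/\|\psi\|$. Hence
\begin{equation}
\begin{split}
N(\xi\otimes\psi')^q&\le N(\xi\otimes\psi)^q+\sum_e|\langle e|\psi'-\psi\rangle|^qN(\xi)^q\\
&\le\bigg(1+D^2\,\frac{\|\psi'-\psi\|^q}{\|\psi\|^q}\bigg)N(\xi\otimes\psi)^q .
\end{split}
\end{equation}
Since $N$ is invariant under permutations of the copies, we can use this inequality to replace the $n$ copies of $\psi'$ by $\psi$ one at a time.
\end{proof}

\begin{proposition}\label{key}
Let $\psi\ne0$ and $t>0$. For every balanced factorization (\ref{balanced}) of weight $t$,
\begin{equation}
\lim_{n\to\infty}u_n(\psi,t)=\log F_t(\psi)=\log\|\chi\|^2 .
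\end{equation}
In particular, every balanced factorization is optimal.
\end{proposition}
\begin{proof}
By (\ref{upper}) we have $u_n(\psi,t)\le\log F_t(\psi)\le\log\|\chi\|^2$, so it suffices to prove that $u_n(\psi,t)\to\log\|\chi\|^2$. Let $h=\min_SH(S)_\chi$ and consider the entire function
\begin{equation}
\psi_z=\sigma_1^{zt_1/2}\cdots\sigma_m^{zt_m/2}\chi ,
\end{equation}
where each power is taken on the support of $\sigma_j$ and is zero on its kernel. The support projections $\Pi_j$ of the marginals $\sigma_j$, viewed on $\cH_V$, satisfy $\Pi_1\ge\dots\ge\Pi_m$ and $\Pi_j\chi=\chi$. Each power of $\sigma_j$ is invertible on the range of $\Pi_j$. Hence $\psi_z\ne0$ for all $z$. Also $\psi_0=\chi$ and $\psi_1=\psi$.

For $\re z>0$ define
\begin{equation}
w_n(z)=\log\|\chi\|^2-u_n(\psi_z,t\re z).
\end{equation}
This function is continuous. With the weights $t_j\re z$, the formula for $\psi_z$ is a factorization of cost $\|\chi\|^2$, so $w_n\ge0$ by (\ref{upper}). For fixed $g$, Lemma \ref{subharmonic} shows that $\|\psi_z^{\otimes n}(g)\|^2_{2/(1+t\re z)}$ has a subharmonic logarithm. Averages of such functions again have a subharmonic logarithm. Thus $w_n$ is superharmonic.

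We next estimate $w_n$ at real points $x\downarrow0$. Since $\Pi_j\chi=\chi$ and $\sigma_j=\chi_{S_j}$,
\begin{equation}
\frac{d}{dx}\Big|_{x=0}\log\|\psi_x\|^2=\sum_jt_j\tr\sigma_j\log\sigma_j=-th .
\end{equation}
Moreover $\min_SH(S)_{\psi_x}\to h$ by continuity. Applying (\ref{lower}) to $\psi_x$ with weight $tx$ gives
\begin{equation}\label{boundary}
\limsup_{n\to\infty}w_n(x)\le\log\|\chi\|^2-\log\|\psi_x\|^2-tx\min_SH(S)_{\psi_x}=o(x).
\end{equation}

Suppose that for some $c>0$ we have $w_n(1)\ge2c$ for infinitely many $n$. By Lemma \ref{continuity} there is a radius $\rho\in(0,1)$, independent of $n$, such that $w_n\ge c$ on the disc $|z-1|\le\rho$ for all these $n$. On the annulus $\rho<|z-1|<1$ the function
\begin{equation}
w_n(z)-c\,\frac{\log|z-1|}{\log\rho}
\end{equation}
is superharmonic, and its lower limit at every boundary point is non-negative. By the minimum principle it is non-negative. For these $n$ and all $0<x<1-\rho$ we therefore have
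\begin{equation}
w_n(x)\ge c\,\frac{\log(1-x)}{\log\rho}\ge\frac{cx}{\log(1/\rho)} .
\end{equation}
This contradicts (\ref{boundary}). So $w_n(1)\to0$.
\end{proof}

\begin{proposition}\label{typical}
Let $\psi$ be a state. Then $\alpha\mapsto\hH_\alpha(\psi)$ is continuous and non-increasing on $[0,\infty]$. For every $\epsilon>0$, with probability tending to one as $n\to\infty$,
\begin{equation}\label{good}
H_\alpha\big(\psi^{\otimes n}(g)\big)\ge n\big(\hH_\alpha(\psi)-\epsilon\big)\qquad\text{for all }\alpha\in[0,\infty].
\end{equation}
\end{proposition}
\begin{proof}
Fix $0<\alpha<1$. By Markov's inequality and Lemma \ref{smallball}, for $p=2\alpha$ and for $p=2$, the difference between $\log\|\psi^{\otimes n}(g)\|_p^2$ and $\log\E\|\psi^{\otimes n}(g)\|_p^2$ is bounded in probability. So (\ref{normentropy}), Lemma \ref{existence} and Proposition \ref{key} give
\begin{equation}\label{inprob}
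\frac1nH_\alpha\big(\psi^{\otimes n}(g)\big)\longrightarrow\hH_\alpha(\psi)\quad\text{in probability}.
\end{equation}
Hence $\hH_\alpha(\psi)$ is non-increasing on $(0,1)$. It is continuous there, because $\log F_t(\psi)=\lim_nu_n(\psi,t)$ is Lipschitz in $t$ by Lemma \ref{continuity}. From (\ref{upper}), (\ref{lower}) and Lemma \ref{monotone}(ii) we get
\begin{equation}
\min_SH(S)_\psi\le\hH_\alpha(\psi)\le\min_SH_\alpha(S)_\psi\qquad(0<\alpha<1).
\end{equation}
This gives continuity at $1$, and shows that $\hH_0(\psi)$ is the finite limit at $0$. On $[1,\infty]$ continuity and monotonicity are immediate.

Now consider the inequality in (\ref{good}) for a single $\alpha$. It holds with probability tending to one by (\ref{inprob}) if $0<\alpha<1$, and by Lemma \ref{highorder} if $1<\alpha<\infty$. For $\alpha\in\{0,1\}$ compare with a slightly larger order. For $\alpha=\infty$ use $H_\infty\ge(1-1/\beta)H_\beta$ with $\beta$ large. Finally choose finitely many orders $0=\alpha_0<\dots<\alpha_l=\infty$ such that $\hH_\alpha(\psi)$ drops by at most $\epsilon/2$ between consecutive ones. By monotonicity, the inequalities at these orders with $\epsilon/2$ in place of $\epsilon$ imply (\ref{good}).
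\end{proof}

Proposition \ref{key} lets us evaluate $F_t$ by exhibiting one balanced factorization. We carry this out for networks.

\begin{proposition}\label{network}
Let $\psi$ be a tensor product of bipartite states, one for each edge $e$ of a multigraph on $V$. Let $P_e$ be the distribution of squared Schmidt coefficients on $e$, and put $G_e(s)=(1+s)\log\sum_iP_e(i)^{1/(1+s)}$ for $s\ge0$. Then
\begin{equation}\label{dirichlet}
\log F_t(\psi)=\min_{\substack{f:V\to[0,t]\\ f(A)=t,\ f(B)=0}}\ \sum_{e=\{v,v'\}}G_e\big(|f(v)-f(v')|\big).
\end{equation}
\end{proposition}
\begin{proof}
Let $P_{e,s}$ be the distribution proportional to $P_e^{1/(1+s)}$. Differentiation gives $G_e'(s)=H(P_{e,s})\ge0$. Let $f$ be a minimizer and put $s_e=|f(v)-f(v')|$ for $e=\{v,v'\}$. Using the upper level sets of $f$, write $f=\sum_jt_j1_{S_j}$ with cuts $S_1\subset\dots\subset S_m$ and positive $t_j$ of sum $t$. Then $s_e$ is the sum of the $t_j$ over those $S_j$ that $e$ crosses.

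Let $\chi=\bigotimes_e\chi_e$ be the state obtained by replacing each $P_e$ with $P_{e,s_e}$, keeping the Schmidt bases. Then $H(S)_\chi$ is the sum of $G_e'(s_e)$ over the edges crossing $S$. For any cut $S$, the function $(1-\epsilon)f+\epsilon t1_S$ is admissible in (\ref{dirichlet}). Its difference along $e$ is at most $(1-\epsilon)s_e+\epsilon t$ if $e$ crosses $S$, and is $(1-\epsilon)s_e$ otherwise. Since each $G_e$ is non-decreasing, letting $\epsilon\downarrow0$ gives
\begin{equation}
tH(S)_\chi\ge\sum_es_eG_e'(s_e)=\sum_jt_jH(S_j)_\chi .
\end{equation}
So every $S_j$ is a cut of least entropy for $\chi$.

The marginal $\sigma_j=\chi_{S_j}$ is the tensor product of the projections onto $\chi_e$ for the edges inside $S_j$ and of the marginals of $\chi_e$ for the edges crossing $S_j$. In $\sigma_1^{t_1/2}\cdots\sigma_m^{t_m/2}\chi$, the projections on a given edge act first and change nothing. The other factors turn its Schmidt coefficients into $P_{e,s_e}^{(1+s_e)/2}=e^{-G_e(s_e)/2}P_e^{1/2}$. After rescaling $\chi$ we have a balanced factorization of $\psi$ of cost $\exp\sum_eG_e(s_e)$. It is optimal by Proposition \ref{key}.
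\end{proof}

\section{Optimal rates of assisted transformations}

Proposition \ref{typical} controls most outcomes of a random measurement, whereas a deterministic protocol has to control all of them. The next lemma allows us to avoid the bad outcomes altogether.

\begin{lemma}\label{povm}
Let $\Omega\subset\C^d$ have standard Gaussian measure greater than $35/36$. Then there are finitely many $g_x\in\Omega$ and $c_x>0$ such that $\sum_xc_x|g_x\rangle\langle g_x|=I$.
\end{lemma}
\begin{proof}
Otherwise $I$ lies outside the convex cone generated by the $|g\rangle\langle g|$ with $g\in\Omega$. Separation in finite dimensions gives a Hermitian $X\ne0$ with $\tr X\le0\le\langle g|X|g\rangle$ for all $g\in\Omega$. Scale $X$ so that its eigenvalues satisfy $\sum_i\lambda_i^2=1$. For Gaussian $g$, the variable $Z=\langle g|X|g\rangle-\tr X$ has the form $\sum_i\lambda_i(W_i-1)$, where the $W_i$ are independent exponential variables of mean one. Hence
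\begin{equation}
\E Z=0,\qquad\E Z^2=1,\qquad\E Z^4=3+6\sum_i\lambda_i^4\le9 .
\end{equation}
H\"older's inequality gives $\E|Z|\ge1/3$, so $\E[|Z|1_{Z<0}]\ge1/6$. By the Cauchy--Schwarz inequality, $\PP(Z<0)\ge1/36$. But $Z\ge0$ on $\Omega$, a contradiction.
\end{proof}

\begin{proposition}\label{block}
Let $\psi$ be a state and $\epsilon>0$. For all sufficiently large $n$ there is a protocol on $\psi^{\otimes n}$ in which the helpers, one after another, each perform one measurement with finitely many outcomes and announce the result, and in which every sequence of outcomes $x$ leaves $A$ and $B$ in a pure state $\xi_x$ with
\begin{equation}
H_\alpha(\xi_x)\ge n\big(\hH_\alpha(\psi)-\epsilon\big)\qquad\text{for all }\alpha\in[0,\infty].
\end{equation}
\end{proposition}
\begin{proof}
Call $g$ bad if $\psi^{\otimes n}(g)=0$ or (\ref{good}) fails. For large $n$ this has probability less than $36^{-k}$. Suppose that $g_1,\dots,g_{i-1}$ have been fixed so that the probability of a bad $g$, over the remaining vectors, is less than $36^{-(k-i+1)}$. Let $\Omega$ be the set of $g_i$ such that, after fixing $g_i$ too, this probability is less than $36^{-(k-i)}$. By Markov's inequality $\Omega$ has measure greater than $35/36$. Helper $C_i$ performs the measurement with Kraus operators $\sqrt{c_x}\langle g_x|$ supplied by Lemma \ref{povm}, and we let $g_i$ be the vector belonging to the outcome. After $k$ steps $g$ is not bad, and the remaining state is proportional to $\psi^{\otimes n}(g)$.
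\end{proof}

Our LOCC protocols have finitely many rounds and outcomes. A protocol produces a state of $A$ and $B$ with probability $P$ if it announces success with probability $P$ and, in that event, outputs exactly that state.

\begin{definition}
Let $\psi\in\cH_V$ be a state and $\varphi$ a state shared by $A$ and $B$. Consider sequences of LOCC protocols producing $\varphi^{\otimes\lfloor\tau n\rfloor}$ from $\psi^{\otimes n}$ with probability $P_n$. We define three rates as suprema of the attainable $\tau\ge0$. For $R(\psi,\varphi)$ we require $P_n=1$ for all large $n$. For $R'(\psi,\varphi)$ we require $P_n\to1$. For $R_r(\psi,\varphi)$, where $r>0$, we require $P_n\ge e^{-nr-o(n)}$.
\end{definition}

We use the known values for two parties. For bipartite states $\xi$ and $\varphi$, with $\varphi$ entangled,
\begin{equation}\label{bipartite}
\begin{gathered}
R(\xi,\varphi)=\min_{\alpha\in[0,\infty]}\frac{H_\alpha(\xi)}{H_\alpha(\varphi)},\qquad
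R'(\xi,\varphi)=\min_{\alpha\in[0,1]}\frac{H_\alpha(\xi)}{H_\alpha(\varphi)},\\
R_r(\xi,\varphi)=\inf_{\alpha\in[0,1)}\frac{H_\alpha(\xi)+\frac{\alpha}{1-\alpha}r}{H_\alpha(\varphi)} .
\end{gathered}
\end{equation}
The first formula is the main theorem of \cite{Jensen}, combined with \cite{Nielsen}. The other two are due to Jensen and Vrana \cite[Eqs.~(3) and (4)]{JV}.

\begin{theorem}\label{main}
Let $\psi$ be a pure state of finite-dimensional systems $A,B,C_1,\dots,C_k$, and let $\varphi$ be a finite-dimensional entangled pure state shared by $A$ and $B$. Then
\begin{align}
R(\psi,\varphi)&=\min_{\alpha\in[0,\infty]}\frac{\hH_\alpha(\psi)}{H_\alpha(\varphi)},\label{rate1}\\
R'(\psi,\varphi)&=\min_{\alpha\in[0,1]}\frac{\hH_\alpha(\psi)}{H_\alpha(\varphi)},\label{rate2}\\
R_r(\psi,\varphi)&=\inf_{\alpha\in[0,1)}\frac{\hH_\alpha(\psi)+\frac{\alpha}{1-\alpha}r}{H_\alpha(\varphi)}\qquad(r>0).\label{rate3}
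\end{align}
\end{theorem}
\begin{proof}
The minima exist by Proposition \ref{typical}, since $H_\alpha(\varphi)\ge H_\infty(\varphi)>0$.

We begin with the upper bounds. Suppose that a protocol produces $\varphi^{\otimes l}$ from $\psi^{\otimes n}$ with probability $P_n>0$. Refine it so that all Kraus indices are recorded and every discarded system is measured in a basis. As the target is pure, each successful branch then ends in a multiple of $\varphi^{\otimes l}$, with one-dimensional helper spaces. Applying (\ref{average}) in every round, together with parts (i) and (ii) of Lemma \ref{monotone}, we get
\begin{equation}
P_n\|\varphi\|_{2/(1+t)}^{2l}\le F_t(\psi)^n\qquad(t>0).
\end{equation}
By (\ref{normentropy}) this says that
\begin{equation}
lH_\alpha(\varphi)\le n\hH_\alpha(\psi)-\frac{\alpha}{1-\alpha}\log P_n\qquad(0<\alpha<1).
\end{equation}
In all three cases this bounds the rate by the required ratio for $0<\alpha<1$, and the endpoints follow by continuity. If $P_n=1$, we may also regard the two sides of a cut $S$ as two parties. Nielsen's theorem and the Schur concavity of $H_\alpha$ then give $lH_\alpha(\varphi)\le nH_\alpha(S)_\psi$. This is the required bound for $\alpha\ge1$.

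For the lower bounds, let $\tau_*$ be the right side of (\ref{rate1}), (\ref{rate2}) or (\ref{rate3}). We may assume $\tau_*>0$. Let $0<\tau<\tau_*$ and choose $0<\epsilon<(\tau_*-\tau)H_\infty(\varphi)$. Fix $n$ and a protocol as in Proposition \ref{block}. By (\ref{bipartite}), for each of its finitely many outcomes $x$, the corresponding rate $R(\xi_x,\varphi)$, $R'(\xi_x,\varphi)$ or $R_{nr}(\xi_x,\varphi)$ is at least
\begin{equation}
n\Big(\tau_*-\frac{\epsilon}{H_\infty(\varphi)}\Big)>n\tau .
\end{equation}

Divide the available copies of $\psi$ into $L$ blocks of size $n$, discarding fewer than $n$ copies, and run the protocol on each block. Let $N_x$ be the number of blocks with outcome $x$. For each $x$ with $N_x\ge\sqrt L$, the parties $A$ and $B$ convert $\xi_x^{\otimes N_x}$ into $\lfloor n\tau N_x\rfloor$ copies of $\varphi$. They discard the other blocks. Whatever the numbers $N_x$ are, success of these conversions yields at least $\tau nL-O(\sqrt L)$ copies, and any surplus can be discarded.

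There are boundedly many conversions, each on between $\sqrt L$ and $L$ copies, and $\sum_xN_x=L$. Uniformly in the $N_x$, the probability that they all succeed is therefore equal to one for large $L$ in the first case, tends to one in the second, and is at least $e^{-nLr-o(L)}$ in the third. So the rate is at least $\tau$.
\end{proof}

\begin{remark}\label{chain}
If $\varphi$ is an EPR pair, the minimum in (\ref{rate1}) is attained at $\alpha=\infty$, and the rate is $\min_SH_\infty(S)_\psi/\log2$. For other targets single cuts do not suffice. Let $\psi$ be a path of $\ell\ge2$ links from $A$ to $B$, each a copy of $\varphi$, and suppose that the distribution $P$ of squared Schmidt coefficients of $\varphi$ is not uniform on its support. Every cut allows rate at least one. The common function $G_e$ is non-decreasing and convex, so (\ref{dirichlet}) is minimized by equal differences $t/\ell$. Hence
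\begin{equation}
R(\psi,\varphi)=\min_{\alpha\in[0,1]}\frac{H_{\beta(\alpha)}(P)}{H_\alpha(P)},\qquad\beta(\alpha)=\frac{\ell\alpha}{1+(\ell-1)\alpha}.
\end{equation}
This is less than one, because $\beta(\alpha)>\alpha$ on $(0,1)$. As $\ell\to\infty$ it decreases to $H(P)/H_0(P)$, while a deterministic protocol that first converts the links into EPR pairs achieves only $H_\infty(P)/H_0(P)$. For $P=(0.9,0.1)$ these two numbers are approximately $0.469$ and $0.152$.
\end{remark}

\end{document}
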